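# Greedy Suffices: A Short Proof of the Guha–Khuller Bound for Metric Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric uncapacitated facility location problem, one opens facilities and assigns clients to them so that the sum of the opening and service costs is as small as possible. Guha and Khuller proved that the problem can be approximated within a factor of 2.408 in deterministic polynomial time. We give a short, elementary proof of this theorem, for arbitrary demands and opening costs. The algorithm is the greedy rule of Mahdian, Markakis, Saberi, and Vazirani. In each cluster of an optimal solution, we charge the half of the demand that is served first as in the analysis of greedy set cover, and we pair the other half with it. This gives the factor $1+2\ln 2<2.387$, with no linear program and no parameter to optimize. Using thirds instead of halves gives $1+\ln 3<2.099$. Smaller factors are known, even for this algorithm; our contribution is the proof.

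## 1. INTRODUCTION

An instance of the *uncapacitated facility location problem* (UFL) has a set $D$ of clients and a set $F$ of possible facilities, lying in a common metric space. Opening facility $i$ costs $f_i$. Client $j$ has demand $d_j$, and serving it from an open facility $i$ at distance $c_{ij}$ costs $d_jc_{ij}$. The goal is to serve every client at the least total cost, denoted by $OPT$. A *$\rho$-approximation algorithm* is a deterministic polynomial time algorithm whose solution always costs at most $\rho\cdot OPT$.

Hochbaum [11] obtained a logarithmic factor by treating UFL as a set cover problem. Shmoys, Tardos, and Aardal [18] obtained 3.16 by rounding a linear program (LP). Guha and Khuller [8] followed this rounding with a greedy improvement phase and reached 2.408. Their proof guesses the optimal opening cost, tries all rounding thresholds, and ends with a numerical check of an integral inequality. They also proved a lower bound of 1.463, unless $NP\subseteq DTIME[n^{O(\log\log n)}]$.

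The factor has since been lowered many times, for example to $1+2/e$ by Chudak and Shmoys [4] and to 1.488 by Li [14]. Very recently, Hajiaghayi, Mahdian, and Mirrokni [10] attained the threshold $1.463\ldots$, building on the iterative rounding of Byrka et al. [1, 2] and its analysis by OpenAI [17]. Several of the simpler methods stop short of 2.408. The primal–dual algorithm of Jain and Vazirani [13] gives 3, and local search with scaled costs gives $1+\sqrt2+\epsilon>2.414$ [3].

The work closest to ours concerns two greedy algorithms, both treated by Jain, Mahdian, Markakis, Saberi, and Vazirani [12]. The first, due to Mahdian, Markakis, Saberi, and Vazirani [15], is Hochbaum's algorithm with one change: a facility becomes free once it is open. Its factor is at most 1.861. The proof bounds a "factor-revealing" LP, using multipliers with numerically chosen breakpoints and checking the resulting coefficients on three ranges [12, Section 3].

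In the second algorithm, clients that are already served continue to bid for facilities and may be reassigned. Its factor is at most 1.61, and there is a much shorter argument for the factor 2 (see [19, Section 9.4] and [6]). That argument is the simplest earlier proof of the 2.408 bound that we know. It shows that the clients' budgets pay for the solution through all reassignments, and that no facility is ever overbid. For each client of an optimal cluster, it then estimates the bids of all the others at the moment that client is served, and it averages the resulting inequalities.

### Outline of Results

Our main result is a simpler proof of the 2.408 bound [8, Theorem 4.5]. It occupies Subsections 4.1 and 4.2 and relies on no outside result. We use the first greedy algorithm, so there are no bids or reassignments to follow. Each unit of demand pays a price when it is served. In an optimal cluster of cost $W$, the usual set cover estimate shows that the half of the demand served first pays at most $W\ln 2$. Each remaining unit is paired with a unit of the first half, and pays at most its partner's price plus the distance between them. The total is at most $(1+2\ln 2)W$.

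In Subsection 4.3 we use thirds instead of halves and obtain $1+\ln3<2.099$ for all metric instances. This also implies the factors 2.225 and 2.104 that [8] proves for special cases with equal opening costs.

Section 3, which is independent of the rest, gives a compact derivation of the 1.463 lower bound from Feige's theorem on set cover. The reduction there is that of Guha and Khuller, and only the calculation is shortened.

The ingredients of Section 4 are known. The algorithm and inequalities (1) and (4) come from [12, 15], and inequality (2) is the classical set cover estimate [5]. The proof in [12] already uses (1) to move charges from late clients to early ones. So does a classroom argument for the factor 3, which, as we recall it, compares every client with a single early one (see [9] for lecture notes on this algorithm). Meyerson [16] splits optimal clusters into halves, by distance, in his analysis of an online algorithm. What we add is the one-to-one pairing by order of service, which replaces the factor-revealing LP by a single harmonic sum. We have not found this argument in the literature.

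## 2. PRELIMINARIES

The sets $F$ and $D$ are finite and nonempty, and all input numbers are rational. We assume $f_i\ge0$ and $d_j>0$. The distances on $F\cup D$ are nonnegative and symmetric, and obey the triangle inequality.

A *star* $(i,T)$ consists of a facility $i$ and a nonempty set $T\subseteq D$. Its *demand* is $d(T)=\sum_{j\in T}d_j$, and its *cost* is

$$f_i+\sum_{j\in T}d_jc_{ij}.$$

Grouping the clients of an optimal solution by the facility that serves them gives the *optimal stars*. Their client sets partition $D$, and their costs add up to $OPT$.

For integers $0<a<b$ we use the estimate

$$\sum_{t=a+1}^{b}\frac1t\le\int_a^b\frac{dx}{x}=\ln\frac ba .$$

## 3. HARDNESS RESULT

Like [8], we start from the following theorem of Feige [7]. If, for some fixed $\epsilon>0$, set cover on $N$ elements can be approximated within $(1-\epsilon)\ln N$ in polynomial time for all large $N$, then $NP\subseteq DTIME[n^{O(\log\log n)}]$. In the proof below, the inequality $z\ge1+\ln z$ takes the place of the case distinction and the minimization in [8].

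**THEOREM 3.1** (Guha and Khuller). *If metric UFL has a $1.463$-approximation algorithm, then $NP\subseteq DTIME[n^{O(\log\log n)}]$.*

*Proof.* Put $\alpha=1.463$ and $\delta=\ln\frac{2}{\alpha-1}-\alpha$. The logarithm equals $1.4631\ldots$, so $\delta>0$. Consider a set cover instance with $N$ elements whose smallest cover has $k$ sets, and suppose for now that $k$ is known. We build a cover in rounds.

In a round that starts with $u\ge1$ uncovered elements, make each of them a client of demand 1. Make each set a facility of cost $(\alpha-1)u/k$. A set is at distance 1 from its elements and at distance 3 from the other clients. Two distinct clients, or two distinct facilities, are at distance 2. These distances form a metric, and the smallest cover gives a solution of cost $\alpha u$.

Run the assumed algorithm and add the sets that it opens to our cover. Suppose that there are $\beta k$ of them, and that $u'$ elements remain uncovered. Then $(\alpha-1)\beta u+u+2u'\le\alpha^2u$, that is,

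$$\beta+z\le\alpha+1,\qquad\text{where } z=\frac{2u'}{(\alpha-1)u}.$$

In particular $\beta\le3$. If $u'>0$, then $z\ge1+\ln z=1+\alpha+\delta-\ln(u/u')$. Therefore

$$\ln(u/u')\ge\beta+\delta\ge(1+\delta/3)\beta .$$

Thus every round covers a new element. Over all rounds but the last, the terms $\ln(u/u')$ add up to at most $\ln N$. The cover therefore has at most

$$k\left(3+\frac{\ln N}{1+\delta/3}\right)$$

sets. To dispense with knowing $k$, try every value, abandon a trial if one of its rounds covers nothing, and keep the smallest cover found. Feige's theorem now applies. ∎

## 4. APPROXIMATION ALGORITHM

### 4.1. *The Greedy Algorithm*

We state the algorithm of [15] for general demands. Here $U$ is the set of unserved clients, and $g_i$ is the amount still to be paid for opening facility $i$.

GREEDY ALGORITHM.

1. Let $U=D$, and let $g_i=f_i$ for all $i\in F$
2. **while** $U\neq\emptyset$ **do**
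3. $\quad$ Choose a star $(h,A)$ with $A\subseteq U$ that minimizes the ratio $p=\big(g_h+\sum_{j\in A}d_jc_{hj}\big)/d(A)$
4. $\quad$ Open $h$ if it is not yet open, and serve $A$ from $h$
5. $\quad$ Give each $j\in A$ the *price* $p_j=p$
6. $\quad$ Let $g_h=0$ and $U=U\setminus A$

Each iteration spends exactly $\sum_{j\in A}d_jp_j$, so the solution costs $\sum_{j\in D}d_jp_j$.

Every client $j$ of the chosen star satisfies $c_{hj}\le p$. This is clear if $A=\{j\}$, and otherwise deleting a client with $c_{hj}>p$ would lower the ratio. Also, adding an unserved client with $c_{hj}\le p$ cannot raise the ratio. Hence some best star consists of a facility and all unserved clients within some distance of it. Step 3 thus needs to examine at most $|F||D|$ stars. There are at most $|D|$ iterations, so the running time is polynomial.

### 4.2. *Proof of Approximation Factor*

**LEMMA 4.1** ([12, 15]). *If client $\ell$ is served no later than client $j$, then for every facility $i$,*

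$$p_j\le p_\ell+c_{i\ell}+c_{ij}. \tag{1}$$

*Proof.* If they are served in the same iteration, then $p_j=p_\ell$. Otherwise the facility $h$ that serves $\ell$ is already free when $j$ is served, and the star $(h,\{j\})$ is a candidate in Step 3. Hence $p_j\le c_{hj}\le c_{h\ell}+c_{i\ell}+c_{ij}$, and we saw above that $c_{h\ell}\le p_\ell$. ∎

**THEOREM 4.2.** *On every instance of metric UFL, the greedy algorithm finds a solution of cost at most $(1+2\ln2)\,OPT$. In particular, it is a $2.408$-approximation algorithm.*

*Proof.* Multiplying all demands and opening costs by the same positive integer changes no ratio in Step 3, and it scales the costs of all solutions equally. For the analysis we may therefore assume that the demands are even integers.

Fix an optimal star $(i,T)$, with cost $W$ and demand $2m$. Number its units of demand $1,\dots,2m$ from the last served to the first served, breaking ties arbitrarily. If unit $t$ belongs to client $j$, write $q_t=p_j$ for its price and $r_t=c_{ij}$ for its distance to $i$. Then $W=f_i+\sum_t r_t$.

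At the start of the iteration that serves unit $t$, the units $1,\dots,t$ are all unserved. So $(i,T\cap U)$ is a candidate in Step 3, with numerator at most $W$ and denominator at least $t$. This gives

$$q_t\le W/t. \tag{2}$$

Now pair each late unit $t\le m$ with the early unit $t+m$. By Lemma 4.1,

$$q_t+q_{t+m}\le 2q_{t+m}+r_t+r_{t+m}.$$

Adding over the $m$ pairs and applying (2) to the early units, we obtain

$$\sum_{j\in T}d_jp_j=\sum_{t=1}^{2m}q_t\;\le\;2\sum_{t=m+1}^{2m}\frac Wt+\sum_{t=1}^{2m}r_t\;\le\;(2\ln2+1)\,W. \tag{3}$$

Summing (3) over the optimal stars proves the theorem, since $1+2\ln 2=2.386\ldots$ ∎

### 4.3. *A Sharper Count*

Guha and Khuller also prove a factor of 2.225 when all opening costs are equal, and 2.104 when in addition $F=D$. A slightly longer count gives both bounds without either restriction.

**THEOREM 4.3.** *On every instance of metric UFL, the greedy algorithm finds a solution of cost at most $(1+\ln3)\,OPT$.*

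*Proof.* Scale so that all demands are multiples of 3. Take an optimal star $(i,T)$ with cost $W$ and demand $3m$, and define $q_t$ and $r_t$ as before. We first sharpen (2) to

$$(t-s)\,q_t\le f_i+\sum_{v=s+1}^{t}r_v\qquad(0\le s<t\le 3m). \tag{4}$$

At the start of the iteration that serves unit $t$, let $B=\{j\in U: c_{ij}<q_t\}$. Either $B$ is empty or the star $(i,B)$ has ratio at least $q_t$. In both cases $\sum_{j\in B}d_j(q_t-c_{ij})\le f_i$. The units $s+1,\dots,t$ are unserved at this moment, so this sum includes all the positive terms of $\sum_{v=s+1}^t(q_t-r_v)$. This proves (4).

Divide the units into the blocks $\{1,\dots,m\}$, $\{m+1,\dots,2m\}$, and $\{2m+1,\dots,3m\}$. Let $Q_1,Q_2,Q_3$ be the sums of $q_t$ over these blocks, and let $R_1,R_2,R_3$ be the sums of $r_t$. Inequality (4) with $s=0$ gives

$$Q_3\le(f_i+R_1+R_2+R_3)\ln\tfrac32,\qquad Q_2\le(f_i+R_1+R_2)\ln2 .$$

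Pair each unit $t\le m$ with the unit $t+2m$. Lemma 4.1, followed by (4) with $s=m$, gives

$$Q_1\le Q_3+R_1+R_3\le(f_i+R_2+R_3)\ln2+R_1+R_3 .$$

Adding the three bounds, we get

$$Q_1+Q_2+Q_3\le(f_i+R_2)\ln6+(R_1+R_3)(1+\ln3)\le(1+\ln3)\,W .$$

Summing over the optimal stars completes the proof. ∎
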